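# Causation, Production, and Waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallow proposes that token causation is a weakening of causal production whose verdicts agree across correct causal models. I determine which field laws leave room for such a relation, among the linear, first-order, norm-conserving laws with constant leading coefficients. I assume that the correct models are the exact models whose variables are the contents of spatial cells, and that fields below some positive intensity are default. Consider three demands: that verdicts be model-invariant, that production suffice for causation, and that sufficiently small regions not be whole causes of a given detector's firing. They can be met together if and only if the law's leading coefficient matrices commute, so that the field consists of finitely many interacting streams. Sound, Maxwell's evolution equations, and the Weyl and Dirac equations all fail this test in three dimensions. For continuous histories of these laws I also determine, borderline cases aside, what production becomes when first time and then space is finely divided. It becomes mere connectability through deviant field. Where the field is deviant throughout, any region, however small, produces every detector firing in its future cone.

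---

A theory of token causation framed in terms of causal models issues its verdicts one model at a time. But a situation has many correct models, and we would like the verdicts to be about the situation. Gallow (2018) offers a program for securing this. Start with *production*, which joins cause to effect by an unbroken process of abnormal, or *deviant*, states, each depending locally on earlier ones. Then admit enough further causes to make the verdicts agree across correct models. He develops the program for networks of idealized neurons, and for models which differ by a background variable or an extra link in a chain.[1]

Between a lamp and a photocell, however, there is a field. A closer look at a field reveals ever more paths, dividing and recombining. Whether the program survives this kind of closer look turns out to depend on the laws of nature. Below, I describe the exact causal models of a linear, first-order, conservative field (§1), and state three demands on a theory of causation (§2). Supposing that faint fields are default, I show that under the familiar wave laws production spreads from the smallest region to its whole future cone, so long as the field there is deviant (§3). Under laws which carry the field along finitely many streams, production stays within fixed bounds in every model (§4). Among the laws I consider, the three demands can be met under stream laws and under no others (§5).

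The negative half of this result recalls Russell (1913) and Field (2003), for whom physics threatens to make everything in an event's past light cone one of its causes. Their worry has a familiar answer: most of the past makes no difference to a coarse-grained event, such as whether a photocell fires. That answer is unavailable here. My effects will be binary, and they will be produced by things which make no difference to them at all.[2]

> [1] Gallow (2021) is the published successor of that draft, and Gallow (2023) offers a theory whose causal claims are never retracted when variables are added. Halpern & Hitchcock (2010) ask when causal verdicts are stable under the addition of variables. Halpern (2016) shows that Halpern–Pearl verdicts can alternate forever as suitably designed variables are added, and Beckers (2021) asks which additions yield equivalent models. In what follows, the added variables are not designed. Any sufficiently fine division will do, and the law supplies the equations.
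>
> [2] The closest mathematical precedent is Brenner's (1966) theorem that a constant-coefficient symmetric hyperbolic system is well posed in $L^p$, for $p\neq2$, only if its leading matrices commute; see also Littman (1963). Lemma 2 below is a local form of the focusing behind those results. The new step is to turn focusing into production (Lemmas 3 and 4).

## 1 Fields and Their Models

A *field* is a square-integrable function from space, $\mathbb R^d$, to $\mathbb R^m$. I write $\|\cdot\|$ for its $L^2$ norm. A *law* is an equation

$$\partial_t u+\sum_{j=1}^d A_j\,\partial_j u=B(t,x)\,u, \tag{1}$$

in which the $A_j$ are constant real symmetric matrices, and $B$ is a smooth real antisymmetric matrix, bounded together with each of its derivatives. The term $B$ can represent a mass or an external potential. Write $A(\xi)=\sum_j\xi_jA_j$, and choose units so that $A(\xi)$ has operator norm at most $|\xi|$.

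I use the following standard facts (Rauch, 2012, ch. 2). The law has linear propagators $U(t,s)$, which take the field at time $s$ to the field at time $t$. They are invertible, preserve $\|\cdot\|$, and are strongly continuous in $(t,s)$. They enlarge the support of a field by a distance of at most $|t-s|$. Smooth, compactly supported data give smooth solutions. A *history* is a solution $u_t=U(t,0)u_0$. It is *continuous* if it is a continuous function of $(t,x)$.

The *intensity* of a field $g$ on a region $Q$ of volume $|Q|>0$ is its root mean square there,

$$I_Q(g)=\|1_Q\,g\|\,/\,|Q|^{1/2}.$$

Here $1_Q$ is the indicator of $Q$, and the intensity is $0$ if the volume is infinite.

Our question will always concern a *candidate* and a *detector*. The candidate, $C$, is the field in a bounded open region $R_C$ at time $0$. Its actual value is $c=1_{R_C}u_0$. The detector, $E$, watches a bounded open region $R_E$ at a time $T>0$, and has a threshold $\kappa>0$. It *fires*, $E=1$, if $I_{R_E}(u_T)>\kappa$. Otherwise $E=0$. Supposing that it fires, we ask whether $C=c$ caused it to.

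### 1.1 Grid Models

Choose a *slicing*, $0=t_0<t_1<\dots<t_N<T$, where $N$ may be $0$. At each $t_n$, divide space into finitely many measurable *cells* of positive volume, making $R_C$ one of the cells at $t_0$.

> **Grid Model**
> The grid model for these choices contains $E$ and, for each cell $Q$ at each $t_n$, a variable $X_{n,Q}$ whose values are the fields vanishing outside $Q$. The variables at $t_0$ are exogenous, and take their values from $u_0$. The structural equations are
> $$X_{n,Q}:=1_Q\,U(t_n,t_{n-1})\sum_{Q'}X_{n-1,Q'},$$
> $$E:=1\ \text{ iff }\ I_{R_E}\Big(U(T,t_N)\sum_{Q}X_{N,Q}\Big)>\kappa .$$

One variable is a *parent* of another when the second's equation really varies with the first.

Grid models have a strong claim to be correct. They are finite and acyclic. Their variables describe the contents of non-overlapping regions. Their equations involve no approximation, since they are the law itself. And their equations are surjective, as Gallow requires, because the propagators are invertible. I will take them to be the correct models, and return to this assumption in §5.

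The *mesh* of a slicing is the largest gap in the sequence $t_0,\dots,t_N,T$. A model has *grain* $h$ if, at $t_1,\dots,t_N$, each cell meeting the ball of radius $1/h$ about the origin has diameter at most $h$.

> **The Fine Limit**
> A claim holds *in the fine limit* iff, for every slicing of sufficiently small mesh, there is an $h>0$ such that the claim holds in every grid model with that slicing and grain $h$.

The variables $C$ and $E$ are the same in all of these models. Only the description of what lies between them changes.

### 1.2 Defaults and Production

Darkness and silence are default states, and so are states close enough to them. Fix any $\theta>0$. A cell's value is *default* if its intensity on that cell is at most $\theta$, and *deviant* otherwise. The detector's firing is deviant, and its not firing is default.[3]

A *forking path* $\mathcal F$ from $C$ to $E$ is a non-empty union of directed paths from $C$ to $E$. A variable's *$\mathcal F$-parents* are those from which it receives an edge in $\mathcal F$. I take the definition of production from Gallow (2018, §7).

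> **Production**
> $C=c$ *produces* $E=1$ in a model iff there is a forking path $\mathcal F$ from $C$ to $E$, and a *contrast* value for each of its variables, such that:
>
> (a) for each variable on $\mathcal F$ other than $C$, its equation returns its contrast when its $\mathcal F$-parents are given their contrasts and its other parents are given their actual values; and
>
> (b) each variable on $\mathcal F$ has a deviant actual value and a default contrast.

Clause (a) is *local dependence*.[4] Gallow's own relation, *productive causation*, retains (a) and requires (b) only of $C$, $E$, and certain variables where paths divide and rejoin. So whatever produces an effect is a productive cause of it.

> [3] If deviancy comes in degrees, the paths constructed below remain productive on any ranking which makes values above the threshold more deviant than values at or below it.
>
> [4] Gallow also uses global and mixed kinds of dependence. In a grid model, no parent of a variable is an ancestor of another of its parents, so all of these coincide with (a). Transmitting a change along selected edges is also the idea behind Pearl's (2001) path-specific effects.

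## 2 Three Demands

Fix a law. A *theory* says, for each grid model of each history in which the detector fires, whether $C=c$ caused $E=1$. The first two demands are Gallow's.

> **Invariance.** For a given history, candidate, and detector, all correct models receive the same verdict.

> **Sufficiency.** If $C=c$ produces $E=1$ in a correct model, then it caused $E=1$ in that model.

A theory could meet both by calling everything a cause. The third demand excludes this.

> **Discrimination.** For each history and each detector which fires in it, there is an $\varepsilon>0$ such that every candidate with $|R_C|<\varepsilon$ fails to be a cause of the firing in some correct model.

This is a modest demand. The number $\varepsilon$ may be as small as we please, and may depend on how narrowly the detector fired. A minute region may still be *part* of a joint cause. Discrimination asks only that a region which is small enough not be counted a cause all by itself.

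Under any law, any two of the demands can be met. Notice first that, if $c^*$ is a default value of $C$, then

$$\|c-c^*\|\le\|1_{R_C}u_0\|+\theta\,|R_C|^{1/2}, \tag{2}$$

and the right-hand side tends to $0$ with $|R_C|$, wherever $R_C$ may lie. Since the law preserves norms, replacing a small enough candidate with a default value will not silence the detector. So simple counterfactual dependence, with a default contrast for $C$, satisfies Invariance and Discrimination. Production satisfies Sufficiency and Discrimination, since in a model with $N=0$ it implies that simple dependence. And production in some grid model or other satisfies Invariance and Sufficiency. The question is whether we can have all three.

## 3 Waves

> **Wave Law**
> A law is a *wave law* iff $d\ge2$, the largest eigenvalue of $A(\xi)$ is $|\xi|$, with the same multiplicity for all $\xi\ne0$, and the corresponding eigenspaces together span $\mathbb R^m$.

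When $d\ge 2$, it is enough that $A(\xi)^3=|\xi|^2A(\xi)$ and that the $A_j$ have no common null vector. For then the projection onto the eigenspace for $|\xi|$ is $P(\xi)=(A(\xi)^2+|\xi|A(\xi))/2|\xi|^2$. This is continuous, so it has constant rank. And $P(\xi)-P(-\xi)=A(\xi)/|\xi|$, so the ranges of these projections span $\mathbb R^m$.

This covers linear acoustics, where $A(\xi)(p,v)=(\xi\cdot v,\,p\,\xi)$. It covers Maxwell's evolution equations, where $A(\xi)(\mathbf e,\mathbf b)=(-\xi\times\mathbf b,\,\xi\times\mathbf e)$.[5] And it covers the Weyl and Dirac equations, written in real and imaginary parts, where $A(\xi)^2=|\xi|^2$.

Call a curve $\gamma:[0,T]\to\mathbb R^d$ a *route* if $|\gamma(t)-\gamma(s)|\le|t-s|$ for all $s$ and $t$. Let $Z$ be the set of endpoints of routes which begin in $R_C$ and along which $|u_t(\gamma(t))|>\theta$. These are the places you could reach from the candidate without outrunning the waves or leaving deviant field. Define $Z^+$ in the same way, but with the closure of $R_C$ and with $\ge\theta$.

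> **Collapse**
> Take a continuous history of a wave law, in which $C$'s value is deviant and the detector fires. If erasing $u_T$ on $Z$ would bring the intensity at the detector below $\kappa$, then, in the fine limit, $C=c$ produces the firing. If erasing $u_T$ on $Z^+$ would leave that intensity above $\kappa$, then, in the fine limit, it does not.

(See **Proposition 1** in the appendix.) Apart from the borderline cases left by these inequalities, this settles what production is in the fine limit. The criterion takes no account of how much energy the candidate has, or of where the candidate's own waves go.

> **Searchlight**
> A dim glow, just bright enough to be deviant, fills a valley. Someone trains a searchlight on a photocell, and it fires. Shortly before, on the other side of the valley, there was a speck of glow the size of a dust mote.

If the photocell lies in the speck's future cone, then in the fine limit the speck produces the firing. It does so by itself, and not as part of a joint cause. The same goes for every other such speck. By Sufficiency each is a cause in some correct model, and by Invariance each is a cause in all of them.

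Here is why. To test a cell for local dependence, we change some of its parents and leave the rest alone. Under a wave law, the parents' contributions point in different directions and very nearly cancel. By selecting parents we can spoil the cancellation, much as a zone plate focuses light by blocking part of it. With small enough cells, and a little noise in the parents' contrasts, a suitable selection will extinguish the field in the cell almost entirely. A real zone plate is limited by the conservation of energy. But on a forking path *each cell selects its own parents*, so the same small region can extinguish all of its neighbors at once. They can do the same for theirs, and the default contrasts spread outward at the speed of the waves.

The candidate need have no influence on the detector whatever.

> **Lacuna**
> The law is the Weyl equation in three dimensions, with $B=0$. The field $u_0$ is smooth and compactly supported, and on the ball of radius $20$ about the origin it is a constant of magnitude greater than $\theta$ and $\kappa$. Both $R_C$ and $R_E$ are the unit ball, and $T=10$.

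By Huygens's principle, whatever we put in $R_C$ lies in the shell $9\le|x|\le11$ at time $T$. So in a model with $N=0$ there is no path from $C$ to $E$ at all. Yet the stationary routes show that $R_E\subseteq Z$, and so, in the fine limit, $C=c$ produces the firing. Under this law, Invariance and Sufficiency already contradict the principle that a cause must be an ancestor of its effect.

> [5] Cells are treated as independently settable, so the divergences of $\mathbf e$ and $\mathbf b$ must be read as static electric and magnetic charges. A reader who objects to this may keep to the other three examples, which need no such reading.

## 4 Streams

Call (1) a *stream law* if the $A_j$ commute. They are then diagonal in a common orthonormal basis, and the law reads

$$\partial_tu_i+a_i\cdot\nabla u_i=(Bu)_i,\qquad i=1,\dots,m.$$

The field consists of $m$ streams. Each travels with its own velocity $a_i$, and they exchange content where they meet. In one spatial dimension, every law is a stream law.

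Streams can cancel one another, but there is a limit to how much the cancellation conceals. Let $\Lambda_{ij}=\sup|B_{ij}|$, and let $V(t)$ be the propagator of the equation we get by replacing $B$ with $\Lambda$. Write $[g]$ for the field whose components are the absolute values of the components of $g$. Then $V(T)[c-c^*]$ bounds what a change in the candidate could deliver along the streams if nothing cancelled. No forking path delivers more, however the model is divided. (See **Proposition 2** in the appendix.) So consider the following theory.

> **Delivery**
> $C=c$ caused $E=1$ iff $c$ is deviant, and there are a default value $c^*$ and a field $z$ such that $[z]\le V(T)[c-c^*]$ and $I_{R_E}(u_T-z)\le\kappa$.

Delivery mentions no model, so it satisfies Invariance. It includes every productive cause in every grid model, so it satisfies Sufficiency. And $V(T)$ is a bounded operator, so (2) shows that it satisfies Discrimination. I offer it as a proof of consistency. The smaller relation of being a productive cause in some grid model meets the three demands as well.

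The argument does not need linearity or conservation. Proposition 2 allows the streams to diffuse and to undergo Lipschitz nonlinear reactions, as they do in many models of chemistry and physiology.

## 5 Production, Invariance, and Law

Many laws are neither wave laws nor stream laws. Their waves may travel at different speeds in different directions, or be confined to a plane, or be coupled to streams. All of them fall on the side of the waves.

> **Dichotomy**
> Under a law of the form (1), some theory satisfies Invariance, Sufficiency, and Discrimination if and only if the law is a stream law.

(See **Proposition 3** in the appendix.) Production was defined with nothing but structural equations and defaults. Yet, among these laws, it can anchor an invariant and discriminating theory only where the world is much as Salmon (1984) and Dowe (2000) picture it, with quantities carried along world-lines and exchanged where the lines cross.

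This does not contradict Gallow's invariance propositions. They concern the removal of variables he calls *inessential*, such as a variable which merely relays the value of one parent to one child. What the Dichotomy shows is that, outside of stream laws, no addition to his list of causes could secure agreement among all grid models while retaining Discrimination.

Nor is Sufficiency a commitment peculiar to Gallow. Suppose you think, with Halpern (2015), that $C=c$ is a cause whenever the effect depends on it with some other variables held at their actual values. And suppose you want your verdicts to survive the removal of a mere relay. Then you are committed to Sufficiency. (See **Proposition 4** in the appendix.)

One could instead deny that the finely divided grid models are correct. The negative half of the Dichotomy needs only one sufficiently fine model to be correct for each candidate, so this means rejecting arbitrarily detailed models with exactly true equations. One might, for instance, admit only lattices whose time step is a fixed multiple of their cell width. My limit refines space after time, and I have not determined what production does on those lattices. One could also hold that only the exact vacuum is default, since my argument needs $\theta>0$. And I have proved nothing about nonlinear wave laws, or about laws with variable leading coefficients.

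## A Technicalities

(A convention: a *branch* of the law consists of a non-empty connected open set $O\subseteq\mathbb R^d$ and real-analytic functions $\lambda$ and $P$ on $O$, such that $P(\xi)\ne0$ is the orthogonal projection onto $\ker(A(\xi)-\lambda(\xi))$ and $\nabla\lambda$ is *not constant*. Given a branch, $W$ is the span of the ranges of the $P(\xi)$, $\Pi$ is the orthogonal projection onto $W$, and $\Gamma=\nabla\lambda(O)$ is the set of group velocities.)

For any analytic eigenvalue and eigenprojection, differentiating $AP=\lambda P$ in a direction $\eta$ and multiplying on the left by $P$ gives

$$P(\xi)A(\eta)P(\xi)=(\nabla\lambda(\xi)\cdot\eta)\,P(\xi). \tag{3}$$

So $\Gamma$ lies in the closed unit ball. It is connected and has more than one point.

**Lemma 1.** *If the $A_j$ do not commute, then the law has a branch. A wave law has a branch for which $W=\mathbb R^m$ and $\Gamma$ is the unit sphere.*

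The first claim is essentially a theorem of Motzkin & Taussky (1952). I include a proof.

*Proof.* Take a point at which the number of distinct eigenvalues of $A(\xi)$ is greatest. On a small ball $O$ about it, the eigenvalues $\lambda_i$ neither split nor meet. So their projections $P_i$ are analytic, by the contour integral for a spectral projection, and so are the $\lambda_i=\operatorname{tr}(AP_i)/\operatorname{tr}P_i$.

Suppose there is no branch. Then each $\nabla\lambda_i$ is a constant $a_i$, and (3) with $\eta=\xi$ gives $\lambda_i(\xi)=a_i\cdot\xi$. The polynomial identity $\prod_i(A(\xi)-a_i\cdot\xi)=0$ holds on $O$, and hence everywhere. Therefore

$$\prod_{j\ne i}\frac{A(\xi)-a_j\cdot\xi}{(a_i-a_j)\cdot\xi},$$

which equals $P_i(\xi)$ on $O$, is an orthogonal projection wherever it is defined. Each of its entries is thus a quotient $p/q$ of polynomials with $|p|\le|q|$ everywhere, where $q$ is a product of non-zero real linear forms. So $p$ vanishes where the first of these forms does, and is divisible by it. Cancelling and repeating, we find that $p/q$ is a bounded polynomial, and so a constant. Then $A(\xi)=\sum_i(a_i\cdot\xi)P_i$ with constant, mutually orthogonal $P_i$, and the $A_j$ commute.

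For a wave law, take $O=\mathbb R^d\setminus\{0\}$ and $\lambda(\xi)=|\xi|$. Constant multiplicity makes $P$ analytic. □

In the next two lemmas, fix a branch and times $s<t$, and write $\tau=t-s$ and $U=U(t,s)$.

**Lemma 2.** *Let $D$ be open, $x\in D+\tau\Gamma$, $f\in W$, and $\varepsilon>0$. Then there is a $\Psi\in C_c^\infty(D;W)$ with $\sup|\Psi|\le\varepsilon$ and $|(U\Psi)(x)-f|<\varepsilon$.*

*Proof.* The values $(U\Psi)(x)$, for $\Psi\in C_c^\infty(D;W)$ with $\sup|\Psi|\le\varepsilon$, form a symmetric convex set. Suppose $f$ is outside its closure. Then some $w$ satisfies $\langle w,f\rangle>\sup_\Psi|\langle w,(U\Psi)(x)\rangle|$. So $w$ is not orthogonal to $W$, and by the Riesz representation theorem there is a finite $W$-valued measure $\mu$ on $D$ such that

$$\langle w,(U\Psi)(x)\rangle=\int\langle\Psi,d\mu\rangle\qquad\text{for all }\Psi\in C_c^\infty(D;W). \tag{4}$$

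Extend (4) complex-linearly. Let $O'$ be the set of $\xi\in O$ with $x-\tau\nabla\lambda(\xi)\in D$ and $P(\xi)w\ne0$. The first condition holds on a non-empty open set. The second holds on a dense open set, by analyticity. So $O'$ is open and non-empty.

We test (4) on oscillating data, using geometric optics (Lax, 1957). Fix $\xi\in O'$, and write $\lambda$, $P$, $a$ for $\lambda(\xi)$, $P(\xi)$, $\nabla\lambda(\xi)$. Take $\varphi\in C_c^\infty(D)$ with $\varphi(x-\tau a)=1$, take $v$ in the range of $P$, and put

$$\Psi_\omega(y)=e^{i\omega\,\xi\cdot(y-x)}\varphi(y)\,v.$$

Write the solution with this value at time $s$ as $e^{i\omega(\xi\cdot(y-x)-\lambda(r-s))}z(r,y)$. With $\mathcal L=\partial_r+\sum_jA_j\partial_j-B$ and $H=A(\xi)-\lambda$, the law becomes $(\mathcal L+i\omega H)z=0$.

Let $z_0$ solve the transport equation $(\partial_r+a\cdot\nabla-PBP)z_0=0$, with $z_0(s)=\varphi v$. Then $Pz_0=z_0$, and $P\mathcal Lz_0=0$ by (3). Let $z_1=iH^+\mathcal Lz_0$, where $H^+$ inverts $H$ on the range of $1-P$ and vanishes on the range of $P$. Since $Hz_0=0$ and $iHz_1=-\mathcal Lz_0$,

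$$(\mathcal L+i\omega H)(z_0+z_1/\omega)=\mathcal Lz_1/\omega .$$

The matrix $i\omega H$ is constant and skew-Hermitian, so it drops out of the energy estimate for a solution and for each of its spatial derivatives. Hence $z(t)-z_0(t)=O(1/\omega)$ in every Sobolev norm, and therefore pointwise.

Integrating the transport equation along a ray gives $z_0(t,x)=\Theta v$. Here $\Theta$ is an orthogonal map of the range of $P$, because $PBP$ is antisymmetric. Choose $v=\Theta^{-1}Pw$. Then (4) yields

$$\int e^{i\omega(\tau\lambda-\xi\cdot(x-y))}\varphi(y)\,\langle v,d\mu(y)\rangle\ \longrightarrow\ |Pw|^2\ne0\qquad(\omega\to\infty).$$

Average this over $\omega\in[0,\omega_0]$, and let $\omega_0\to\infty$. By dominated convergence, the average tends to $\int_{\Sigma_\xi}\varphi\,\langle v,d\mu\rangle$, where

$$\Sigma_\xi=\{y\in D:\xi\cdot(x-y)=\tau\lambda(\xi)\}.$$

So $|\mu|(\Sigma_\xi)>0$ for every $\xi\in O'$.

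But for each fixed $y$, the analytic function $\xi\mapsto\tau\lambda(\xi)-\xi\cdot(x-y)$ is not identically zero on $O$, since $\nabla\lambda$ is not constant. Its zeros therefore have measure zero. By Tonelli's theorem, $\int_{O'}|\mu|(\Sigma_\xi)\,d\xi=0$. This is a contradiction. □

A *patchwork* with $K\ge1$ pieces is an operator

$$J=\sum_{k=1}^K1_{G_k}\,U\,1_{S_k},$$

where the $G_k$ and $S_k$ are bounded open sets, possibly empty, and the $G_k$ are disjoint. It represents a selection of parents: the cells in $G_k$ are to respond to changes in $S_k$ only. Its norm is at most $K$.

**Lemma 3.** *Let $D$ and $G$ be bounded open sets with $G\subseteq D+\tau\Gamma$. Let $b\in L^2(D;W)$, $f\in L^2(G;W)$, and $\rho,\eta>0$. Then there are a $\delta\in L^2(D;W)$ with $|\delta-b|\le\rho$ pointwise, and a patchwork $J$, such that $\|J\delta-f\|<\eta$.*

We choose $\delta$ and the $S_k$ at random. The variance estimate is of the kind used in Maurey's sampling argument (Pisier, 1981).

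*Proof.* By density, we may suppose that $f$ is continuous, with compact support in $G$. Let $\ell=\dim W$, and fix $\varepsilon\in(0,\tfrac12]$.

For each $x$ in the support of $f$, Lemma 2 gives a $\Psi\in C_c^\infty(D;W)$ with $\sup|\Psi|\le\varepsilon\rho/\ell$ and $|U\Psi-f|<\varepsilon$ at $x$. By continuity, the last inequality holds on a ball about $x$ contained in $G$. Cover the support with finitely many of these balls, with associated fields $\Psi_1,\dots,\Psi_K$. Let $G_k$ be the $k$th ball minus the closures of the earlier ones. Then

$$\Big\|\sum_k1_{G_k}U\Psi_k-f\Big\|\le\varepsilon|G|^{1/2}. \tag{5}$$

Choose finitely many disjoint open cubes $Y_i\subseteq D$. Let $\psi_{ik}$ be the value of $\Psi_k$ at the center of $Y_i$, and put $\overline\Psi_k=\sum_i1_{Y_i}\psi_{ik}$. Taking all the cubes of a fine enough lattice which lie in $D$, we have $\sum_k\|\overline\Psi_k-\Psi_k\|\le\varepsilon$.

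Now make the following choices, independently for different $i$. Draw $g_i$ uniformly from the vectors $\pm\rho e_1,\dots,\pm\rho e_\ell$, where $e_1,\dots,e_\ell$ is an orthonormal basis of $W$. Given $g_i$, draw $\zeta_{ik}\in\{0,1\}$ for each $k$, taking the value $1$ with probability

$$p_{ik}=\varepsilon-\frac{\ell}{\rho^2}\langle\psi_{ik},g_i\rangle\ \in\ [0,2\varepsilon].$$

Put $\delta=b-\sum_i1_{Y_i}g_i$, and let $S_k$ be the union of the $Y_i$ with $\zeta_{ik}=1$. Then $J\delta$ is the sum of the independent random fields

$$F_i=\sum_k\zeta_{ik}\,1_{G_k}U(1_{Y_i}\delta).$$

Since $\mathbb E\,g_i=0$ and $\mathbb E\,\langle\psi,g_i\rangle g_i=(\rho^2/\ell)\psi$ for $\psi\in W$, we have $\mathbb E[\zeta_{ik}\delta]=\varepsilon b+\psi_{ik}$ on $Y_i$. So

$$\mathbb E\,J\delta=\varepsilon\,1_{\bigcup G_k}U\big(1_{\bigcup Y_i}b\big)+\sum_k1_{G_k}U\overline\Psi_k .$$

With (5), this gives $\|\mathbb E\,J\delta-f\|\le\varepsilon(\|b\|+1+|G|^{1/2})$.

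For the variance, use independence, the disjointness of the $G_k$, and the fact that $U$ preserves norms:

$$\begin{aligned}\mathbb E\|J\delta-\mathbb E\,J\delta\|^2&\le\sum_i\mathbb E\|F_i\|^2=\sum_{i,k}\mathbb E\big[p_{ik}\|1_{G_k}U(1_{Y_i}\delta)\|^2\big]\\&\le2\varepsilon\,\mathbb E\|\delta\|^2\le2\varepsilon\big(\|b\|+\rho|D|^{1/2}\big)^2.\end{aligned}$$

Neither bound depends on $K$. So for small $\varepsilon$ we have $\mathbb E\|J\delta-f\|^2<\eta^2$, and some outcome is as required. □

Given a branch and a continuous history, call a curve $\gamma:[0,T]\to\mathbb R^d$ *admissible* if:

- $\gamma(0)\in R_C$;
- $(\gamma(t)-\gamma(s))/(t-s)$ is in the convex hull of $\Gamma$ whenever $s<t$; and
- $|u|>\theta$ and $|u-\Pi u|<\theta/2$ at every point $(t,\gamma(t))$.

Every admissible curve is a route.

**Lemma 4.** *Take a branch and a continuous history in which $c$ is deviant and the detector fires. Let $Z'$ be the set of endpoints of admissible curves. If $I_{R_E}(u_T-1_{Z'}\Pi u_T)<\kappa$, then $C=c$ produces $E=1$ in the fine limit.*

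*Proof.* We first choose the regions which the path will occupy. We then choose ideal contrasts, working backward from the detector. Finally, we approximate them on a grid, working forward from the candidate.

*The regions.* For each admissible $\gamma$, compactness gives an $r>0$ such that all translates of $\gamma$ by vectors of length at most $2r$ are admissible. So $Z'$ is open, and is a countable union of balls of the form $\operatorname{ball}(\gamma(T),r)$. Choose finitely many pairs $(\gamma_j,r_j)$ such that the union $D_*$ of their balls satisfies

$$I_{R_E}(u_T-1_{D_*}\Pi u_T)<\kappa .$$

Given a slicing of mesh $\sigma<T$, put, for $1\le n\le N$,

$$D_n=\bigcup_j\operatorname{ball}(\gamma_j(t_n),r_{j,n}),\qquad r_{j,n}^2=r_j^2+\sigma(t_N-t_n),$$

and let $\delta_N=1_{D_N}\Pi u_{t_N}$. For all small enough $\sigma$, we have $r_{j,n}+2\sigma\le2r_j$ for all $j$ and $n$. Then:

(i) $|u_{t_n}|>\theta$ and $|u_{t_n}-\Pi u_{t_n}|<\theta/2$ on $D_n$;

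(ii) every point within distance $t_1$ of a point of $D_1$ lies in $R_C$.

As $\sigma\to0$, we have $t_N\to T$ and $\delta_N\to1_{D_*}\Pi u_T$ in norm. So, by strong continuity, for all small enough $\sigma$ we also have:

(iii) $I_{R_E}\big(U(T,t_N)(u_{t_N}-\delta_N)\big)<\kappa$.

Fix any slicing with $\sigma$ this small. I claim that $D_n\subseteq D_{n-1}+\tau\Gamma$ for $n\ge2$, where $\tau=t_n-t_{n-1}$. Let $x\in\operatorname{ball}(\gamma_j(t_n),r_{j,n})$. Write $\gamma_j(t_n)-\gamma_j(t_{n-1})=\tau a$, where $a=\sum_i\alpha_ia_i$ is a convex combination of points of $\Gamma$. Since $|a_i|\le1$,

$$\begin{aligned}\sum_i\alpha_i\,|x-\tau a_i-\gamma_j(t_{n-1})|^2&=|x-\gamma_j(t_n)|^2+\tau^2\sum_i\alpha_i|a_i-a|^2\\&<r_{j,n}^2+\tau^2\le r_{j,n-1}^2 .\end{aligned}$$

So $x-\tau a_i\in D_{n-1}$ for some $i$, which proves the claim.

*The ideal contrasts.* Let $M=\theta+\max_n\sup_{D_n}|u_{t_n}|$ and $L=1+4M/\theta$. Choose $\varepsilon_N>0$ so that (iii) still holds when $\delta_N$ is replaced by any field within $2\varepsilon_N$ of it.

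Suppose that $\delta_n$ and $\varepsilon_n$ have been chosen, with $n\ge2$. Apply Lemma 3 between $t_{n-1}$ and $t_n$, with $D=D_{n-1}$, $G=D_n$, $b=1_{D_{n-1}}\Pi u_{t_{n-1}}$, $f=\delta_n$, and $\rho=\theta/4$. It gives a $\delta_{n-1}$ and a patchwork $J_n$, with $K_n$ pieces, such that

$$\|J_n\delta_{n-1}-\delta_n\|<\frac{\varepsilon_n}{2L}.$$

Put $\varepsilon_{n-1}=\varepsilon_n/(2LK_n)$. Each $\delta_n$ is $W$-valued and vanishes outside $D_n$. By (i),

$$|u_{t_n}-\delta_n|\le3\theta/4\quad\text{and}\quad|\delta_n|\le M\qquad\text{on }D_n. \tag{6}$$

Give $C$ the contrast

$$c^*=U(0,t_1)\big(1_{D_1}u_{t_1}-\delta_1\big).$$

By (ii), it vanishes outside $R_C$. Its norm is at most $\tfrac34\theta|D_1|^{1/2}\le\tfrac34\theta|R_C|^{1/2}$, so it is default. Also by (ii), $U(t_1,0)c=u_{t_1}$ on $D_1$. Hence

$$U(t_1,0)(c-c^*)=\delta_1\quad\text{on }D_1. \tag{7}$$

*The grid.* Take any grid model with this slicing and grain $h$. For a bounded open set $S$, let $\widehat S$ be the union of the cells, at the relevant time, which are contained in $S$. For small $h$, this includes every point of $S$ farther than $h$ from its complement. So $|S\setminus\widehat S|\to0$ as $h\to0$. Let $\widehat J_n$ be $J_n$ with each $G_k$ and $S_k$ replaced by $\widehat G_k$ and $\widehat S_k$. Its norm is at most $K_n$, and $\widehat J_n\delta_{n-1}\to J_n\delta_{n-1}$. These limits, and the terms $o(1)$ below, are uniform over the models of grain $h$.

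We now *keep* some cells and define fields $\Delta_n$. At $t_1$, keep the cells contained in $D_1$, and let $\Delta_1=1_{\widehat D_1}\delta_1$. For $n\ge2$, let $\Delta'_n=\widehat J_n\Delta_{n-1}$, and keep a cell $Q$ at $t_n$ iff

$$Q\subseteq D_n\quad\text{and}\quad I_Q(\Delta'_n-\delta_n)\le\theta/4 .$$

Let $\Delta_n$ equal $\Delta'_n$ on the kept cells and $0$ elsewhere. Give each kept cell the contrast $1_Q(u_{t_n}-\Delta_n)$. Its actual value is deviant, by (i). Its contrast is default, by (6) and the triangle inequality.

By Chebyshev's inequality, the cells contained in $D_n$ but not kept have total volume at most $(4/\theta)^2\|\Delta'_n-\delta_n\|^2$. Since $|\delta_n|\le M$, it follows that

$$\begin{aligned}\|\Delta_n-\delta_n\|&\le L\,\|\Delta'_n-\delta_n\|+o(1)\\&\le LK_n\|\Delta_{n-1}-\delta_{n-1}\|+\varepsilon_n/2+o(1).\end{aligned}$$

Since $\|\Delta_1-\delta_1\|=o(1)$, induction gives $\|\Delta_n-\delta_n\|\le\varepsilon_n+o(1)$ for each $n$. So, for small enough $h$,

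$$I_{R_E}\big(U(T,t_N)(u_{t_N}-\Delta_N)\big)<\kappa. \tag{8}$$

It remains to specify $\mathcal F$ and check local dependence.

- A kept cell at $t_1$ has $C$ as its only $\mathcal F$-parent. Local dependence is (7).
- A kept cell $Q$ at $t_n$, for $n\ge2$, lies in one of the sets $\widehat G_k$ of $\widehat J_n$. (Otherwise $\Delta'_n$ would vanish on $Q$, and its deviant value would equal its default contrast.) Its $\mathcal F$-parents are those of its parents which are kept and lie in $\widehat S_k$. Giving them their contrasts yields $1_QU(t_n,t_{n-1})(u_{t_{n-1}}-1_{\widehat S_k}\Delta_{n-1})$, which is $Q$'s contrast. Cells which are not parents of $Q$ contribute nothing to this expression.
- $E$ has contrast $0$, and its $\mathcal F$-parents are all of its kept parents. Local dependence is (8).

Each of these variables has a contrast different from its actual value, so each really has at least one $\mathcal F$-parent. Each can therefore be traced back to $C$. Discard those from which the chosen edges do not lead to $E$. This removes no $\mathcal F$-parent of a variable which remains. What is left is a forking path satisfying both clauses of Production. □

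**Proposition 1.** *Take a continuous history of a wave law, in which $c$ is deviant and the detector fires. (a) If $I_{R_E}(u_T-1_Zu_T)<\kappa$, then $C=c$ produces $E=1$ in the fine limit. (b) If $I_{R_E}(u_T-1_{Z^+}u_T)>\kappa$, then $C=c$ fails to produce $E=1$ in the fine limit.*

*Proof.* For (a), use the branch which Lemma 1 provides for a wave law. The projection $\Pi$ is the identity, and the convex hull of $\Gamma$ is the closed unit ball. So $Z'=Z$, and Lemma 4 applies.

For (b), note that $Z^+$ is compact, by the Arzelà–Ascoli theorem. So there is an open $\Omega\supseteq Z^+$ with $I_{R_E}(u_T-1_\Omega u_T)>\kappa$. If the conclusion fails, then there is a sequence of grid models in which $C=c$ produces $E=1$, with mesh $\sigma\to0$ and with grain $h$ such that $Nh\to0$.

In each of them, some cell $Q_N$ on the path at $t_N$ lies within distance $\sigma$ of the complement of $\Omega$. Otherwise the contrasts would leave $u_T$ unchanged outside $\Omega$, and the detector would still fire. Trace $\mathcal F$-parents back through cells $Q_{N-1},\dots,Q_1$ to $Q_0=R_C$. The distance between $Q_{n-1}$ and $Q_n$ is at most $t_n-t_{n-1}$. Far enough along the sequence, induction on $n$ shows that $Q_1,\dots,Q_N$ all meet a fixed ball and have diameter at most $h$.

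Each is deviant, so it contains a point $x_n$ with $|u_{t_n}(x_n)|>\theta$. Interpolate linearly between the points $(t_n,x_n)$, staying constant before $t_1$ and after $t_N$. The resulting curves satisfy $|\gamma(t)-\gamma(s)|\le|t-s|+2Nh$, so a subsequence converges uniformly to a route. That route begins in the closure of $R_C$, has $|u|\ge\theta$ throughout, and ends outside $\Omega$. This contradicts $Z^+\subseteq\Omega$. □

For the next proposition, consider any equation

$$\partial_tu_i+a_i\cdot\nabla u_i=\nu_i\nabla^2u_i+f_i(t,x,u),\qquad i=1,\dots,m. \tag{9}$$

Here $\nu_i\ge0$, $f$ is continuous, $f(t,x,0)=0$, and

$$|f_i(t,x,p)-f_i(t,x,q)|\le\sum_j\Lambda_{ij}|p_j-q_j|$$

for a constant non-negative matrix $\Lambda$. Stream laws are the case $\nu_i=0$, $f=Bu$. Define grid models as before, with the solution maps $\Phi(t,s)$ of (9) on $L^2$ in place of $U(t,s)$. Let $V(t)$ be the propagator of (9) with $f$ replaced by $\Lambda u$.

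**Proposition 2.** *In any grid model of (9), take a forking path from $C$ to $E$ whose contrasts satisfy local dependence. Let $u^*$ be the field at $T$ which results from giving $E$'s $\mathcal F$-parents their contrasts, and the other cells at $t_N$ their actual values. Then*

$$[u_T-u^*]\le V(T)[c-c^*],\qquad\text{and so}\qquad\|u_T-u^*\|\le e^{\|\Lambda\|T}\|c-c^*\|.$$

*Consequently, Delivery satisfies Invariance, Sufficiency, and Discrimination.*

*Proof.* Let $V_0(t)$ be the propagator for $f=0$. It translates each component and applies a heat semigroup, so it preserves non-negativity and does not increase norms. Given fields $g$ and $g'$, let $y(t)=[\Phi(t,s)g-\Phi(t,s)g']$. Duhamel's formula gives

$$y(t)\le V_0(t-s)\,y(s)+\int_s^tV_0(t-r)\,\Lambda\,y(r)\,dr .$$

Iterating this inequality produces the perturbation series for $V(t-s)y(s)$. The same series shows that $V(t)$ preserves non-negativity and has norm at most $e^{\|\Lambda\|t}$. So

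$$[\Phi(t,s)g-\Phi(t,s)g']\le V(t-s)[g-g']. \tag{10}$$

Let $\Delta_n$ be the actual value minus the contrast on each cell of the path at $t_n$, and $0$ elsewhere. Thus $\Delta_0=c-c^*$. On a cell of the path whose $\mathcal F$-parents occupy the region $S$, local dependence says that

$$\Delta_n=\Phi(t_n,t_{n-1})u_{t_{n-1}}-\Phi(t_n,t_{n-1})(u_{t_{n-1}}-1_S\Delta_{n-1}).$$

Whatever $S$ is, $[1_S\Delta_{n-1}]\le[\Delta_{n-1}]$. So (10) gives $[\Delta_n]\le V(t_n-t_{n-1})[\Delta_{n-1}]$ everywhere. In the same way, $[u_T-u^*]\le V(T-t_N)[\Delta_N]$. Composing these inequalities gives the bound.

Delivery satisfies Invariance by its form. If $C=c$ produces $E=1$, or is a productive cause of it, then $z=u_T-u^*$ is as Delivery requires. Finally, any $z$ which silences the detector has

$$\|z\|\ge\|1_{R_E}u_T\|-\kappa|R_E|^{1/2}>0,$$

while Delivery requires $\|z\|\le e^{\|\Lambda\|T}\|c-c^*\|$. By (2), these are incompatible once $|R_C|$ is small enough. □

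**Proposition 3.** *Fix $\theta>0$ and a law of the form (1), and let the correct models be the grid models. Some theory satisfies Invariance, Sufficiency, and Discrimination if and only if the $A_j$ commute.*

*Proof.* If they commute, Proposition 2 supplies the theory. Suppose they do not. Take a branch from Lemma 1, and a $v\in W$ with $|v|=2\theta$. Let $u_0$ be smooth, compactly supported, and equal to $v$ where $|x|\le2$. The history is smooth, so there is a $T\in(0,1]$ such that

$$|u_t(x)-v|<\theta/2\qquad\text{for }0\le t\le T\text{ and }|x|\le2 .$$

At these points, $|u|>\theta$ and $|u-\Pi u|<\theta/2$.

Since $\Gamma$ is connected and has more than one point, there is a unit vector $\mathbf n$ for which $\{a\cdot\mathbf n:a\in\Gamma\}$ contains a non-empty open interval $(\alpha,\beta)\subseteq[-1,1]$. Let $\kappa=\theta$, and put

$$R_E=\{x:|x|<1,\ T\alpha<x\cdot\mathbf n<T\beta\},\qquad R_C=\{y:|y|<2,\ |y\cdot\mathbf n|<\varepsilon\}.$$

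The detector fires, and $c$ is deviant for every $\varepsilon>0$.

Given $x\in R_E$, choose $a\in\Gamma$ with $Ta\cdot\mathbf n=x\cdot\mathbf n$. The curve $\gamma(t)=x-(T-t)a$ stays in the open ball of radius $2$ and has $\gamma(0)\cdot\mathbf n=0$, so it is admissible. Thus $R_E\subseteq Z'$, and

$$I_{R_E}(u_T-1_{Z'}\Pi u_T)\le\theta/2<\kappa .$$

By Lemma 4, $C=c$ produces $E=1$ in the fine limit. Any theory satisfying Sufficiency and Invariance therefore counts it a cause in every correct model. The history and the detector do not depend on $\varepsilon$, and $|R_C|\to0$ as $\varepsilon\to0$. So the theory violates Discrimination. □

**Proposition 4.** *Suppose that a theory, defined on all finite acyclic causal models, (a) counts $C=c$ a cause of $E=e$ whenever some change to $C$ changes $E$ while some set of other variables is held at its actual values, and (b) keeps its verdict when an endogenous variable other than $C$ and $E$ which is inessential in Gallow's sense is removed. Then it satisfies Sufficiency in every grid model of (1).*

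*Proof.* An endogenous variable is inessential in Gallow's sense if it has one parent and at most one child, the parent is not also a parent of the child, and substituting it away leaves all equations surjective.

Suppose $C=c$ produces $E=1$ along $\mathcal F$. For each edge $X\to Y$ which is not in $\mathcal F$ but has $Y$ on $\mathcal F$, add a new variable $X':=X$, and write $X'$ for $X$ in $Y$'s equation. Hold all the new variables at their actual values, and set $C$ to its contrast. By local dependence and induction along $\mathcal F$, every variable on $\mathcal F$ takes its contrast. In particular, $E=0$. So, by (a), $C=c$ caused $E=1$ in the enlarged model. The new variables are inessential, and removing them one at a time returns the grid model. By (b), the verdict is unchanged. □

## References

Beckers, Sander. 2021. "Equivalent Causal Models." *Proceedings of the AAAI Conference on Artificial Intelligence*, vol. 35. arXiv:2012.05603.

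Brenner, Philip. 1966. "The Cauchy Problem for Symmetric Hyperbolic Systems in $L_p$." *Mathematica Scandinavica*, vol. 19: 27–37.

Dowe, Phil. 2000. *Physical Causation*. Cambridge University Press, Cambridge.

Field, Hartry. 2003. "Causation in a Physical World." In *The Oxford Handbook of Metaphysics*, Michael J. Loux & Dean W. Zimmerman, editors, 435–460. Oxford University Press, Oxford.

Gallow, J. Dmitri. 2018. "Causation, Production, and Dependence." Draft of October 14, 2018.

—. 2021. "A Model-Invariant Theory of Causation." *The Philosophical Review*, vol. 130 (1): 45–96.

—. 2023. "How to Trace a Causal Process." *Philosophical Perspectives*. doi:10.1111/phpe.12174.

Halpern, Joseph Y. 2015. "A Modification of the Halpern-Pearl Definition of Causality." *Proceedings of the 24th International Joint Conference on Artificial Intelligence*, 3022–3033.

—. 2016. "Appropriate Causal Models and the Stability of Causation." *The Review of Symbolic Logic*, vol. 9 (1): 76–102. arXiv:1412.3518.

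Halpern, Joseph Y. & Christopher Hitchcock. 2010. "Actual Causation and the Art of Modeling." In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*. College Publications, London. arXiv:1106.2652.

Lax, Peter D. 1957. "Asymptotic Solutions of Oscillatory Initial Value Problems." *Duke Mathematical Journal*, vol. 24: 627–646.

Littman, Walter. 1963. "The Wave Operator and $L_p$ Norms." *Journal of Mathematics and Mechanics*, vol. 12: 55–68.

Motzkin, T. S. & Olga Taussky. 1952. "Pairs of Matrices with Property L." *Transactions of the American Mathematical Society*, vol. 73: 108–114.

Pearl, Judea. 2001. "Direct and Indirect Effects." *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Pisier, Gilles. 1981. "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau.

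Rauch, Jeffrey. 2012. *Hyperbolic Partial Differential Equations and Geometric Optics*. American Mathematical Society, Providence.

Russell, Bertrand. 1913. "On the Notion of Cause." *Proceedings of the Aristotelian Society*, vol. 13: 1–26.

Salmon, Wesley. 1984. *Scientific Explanation and the Causal Structure of the World*. Princeton University Press, Princeton.
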